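# Limits of the Hamiltonian approach for bang–singular extremals of order two in the minimum time problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under the strengthened generalized Legendre condition, Poggiolini and Stefani derived the strong local optimality of a regular bang–singular extremal from the coercivity of the second variation, using an over-maximized Hamiltonian with a $C^1$ flow. We show that for singular arcs of local order two the analogous theorem is false and the method is incomplete. For a polynomial system in $\mathbb R^4$, as the singular arc grows, the method stops working at length $3\pi/5$, strong local optimality is lost at $4\pi/5$, and Pontryagin optimality is lost at the first conjugate time $\pi$. In $\mathbb R^5$, no fixed number of $C^2$ pieces in the verification function suffices for all strict strong local minimizers. In unbounded dimension, deciding strong local optimality is co-NP-hard even when the second variation is coercive. All the examples are normal, have a unique normalized adjoint covector and satisfy the strengthened Kelley condition.

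**Keywords:** minimum time, bang–singular arc, Kelley condition, Hamiltonian formalism, copositivity.

## 1. Introduction

We consider the minimum time problem in $\mathbb R^n$ for the system

$$\dot\xi=f_0(\xi)+uf_1(\xi),\qquad u\in[-1,1],\qquad \xi(0)=\xi_0. \tag{1}$$

The target is either a point $\xi_f$ or the integral curve $\Gamma_f$ of $f_1$ through $\xi_f$. The reference triplet $(\hat T,\hat\xi,\hat u)$ ends at $\xi_f$ and is bang–singular: $\hat u=1$ before a time $\hat\tau$, and $|\hat u|<1$ afterwards.

**Definition 1.** *The trajectory $\hat\xi$ is a* strong local minimizer *if no admissible trajectory with graph sufficiently close to that of $\hat\xi$ has $T<\hat T$. It is a* Pontryagin minimizer *if this holds when $\int_0^T|u-\hat u|\,dt$ is also required to be sufficiently small. A minimizer is* strict *if, in the same class, only the reference trajectory has $T\le\hat T$.*

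Poggiolini and Stefani (2008) prove strict strong local optimality, with target $\Gamma_f$, for a normal extremal with a feedback singular control. They assume regularity of the bang arc and of the junction, the strengthened generalized Legendre condition (SGLC), and coercivity of the extended second variation on the singular arc. Their proof constructs a Hamiltonian which dominates the maximized one and has a $C^1$ flow, and they propose this construction as a general paradigm.

When the adjoint covector of the singular arc is unique, nonnegativity of the same quadratic form is necessary, see Agrachev and Sachkov (2004), Chapter 20. In their setting, therefore, the method, strong optimality and Pontryagin optimality all end at the first conjugate time.

We ask whether SGLC can be replaced by the next condition in the classical hierarchy, the strengthened Kelley condition of order two. We keep a regular bang arc, a jump of the control at the junction and a unique covector. The answer is negative in three ways.

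1. The three thresholds can be distinct. We compute them exactly for a family in $\mathbb R^4$ (Theorem 1).
2. Allowing a bounded number of smooth pieces does not repair the method, already in $\mathbb R^5$ (Theorem 2).
3. Unless P = NP, no polynomial time test can replace coercivity in all dimensions (Theorem 3).

The common cause is that fast oscillations of $u$ create a second control in the accessory problem. This control is a mean square, so it is nonnegative. Pontryagin variations cannot produce it, while strong variations can. A twice differentiable verification function has to account for it with both signs.

For first order singular arcs see also Poggiolini and Stefani (2011), which does not require a feedback singular control, and Aronna et al. (2012). We do not impose the feedback assumption either. Piecewise smooth fields of extremals are used in Agrachev et al. (2002) and Agrachev and Motta (2026). The Kelley condition is in Kelley et al. (1967). The distinction between local and intrinsic order, which allows junctions without chattering at order two, is due to Lewis (1980).

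Several of our ingredients have precedents. Dmitruk (1983) showed that conditions for a Pontryagin minimum may involve the control set and terms beyond the second variation. Fast switching, and the competition between quadratic and quartic functionals used below, are familiar in local controllability, see Kawski (1990) and Beauchard and Marbach (2024). The use of copositivity to prove hardness of local optimality comes from Murty and Kabadi (1987). Here the cone is not in the data, since the singular control is interior.

Section 2 describes the systems and states the results. Section 3 treats the bang arc, Section 4 the accessory problem and Section 5 the range of the Hamiltonian approach. Section 6 constructs the examples.

## 2. Statement of the results

### 2.1. Notation

Let $n=N+3$ and write $\xi=(s,q)$, where $q=(z,x,y)\in\mathbb R^N\times\mathbb R\times\mathbb R$. Let the vectors $B(s),C(s)\in\mathbb R^N$ and the symmetric matrix $K(s)$ be polynomial in $s$. We assume that the components of $B$ are linearly independent functions. Set

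$$P=x^2+\tfrac7{12}y^4,\qquad Q=P+z^\top K(s)z,$$

$$f_0=(1-Q)\big(\partial_s+(Bx+Cy^2)\cdot\partial_z+y\,\partial_x\big),\qquad f_1=(1-Q)\,\partial_y. \tag{2}$$

Where $Q<1$ we use $s$ as the independent variable. With a prime denoting $d/ds$ along trajectories, the system becomes

$$z'=Bx+Cy^2,\quad x'=y,\quad y'=u,\quad t'=1+L,\qquad L:=\frac{Q}{1-Q}\ge Q. \tag{3}$$

The reference trajectory is defined for $s\in[-\delta,\ell]$ by $\hat q(0)=0$, with $\hat u=1$ for $s<0$ and $\hat u=0$ for $s>0$. Its end-points are $\xi_0$ and $\xi_f=(\ell,0)$. On the singular arc $\hat q=0$ and $t=\hat\tau+s$. Moreover, $\Gamma_f\subset\{s=\ell,\ z=0,\ x=0\}$.

Throughout the paper $0<\delta\le\delta_0R^{-2}$. Here $R\ge1$ bounds $|B|$, $|C|$, $\|K\|$ on $[-1,0]$, and $\delta_0$ is the small absolute constant of Lemma 3.1.

We prove all assertions of optimality for the target $\Gamma_f$, and all assertions of non-optimality for the target $\xi_f$. Each therefore holds for both targets.

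### 2.2. Pontryagin Maximum Principle and regularity

On the singular arc the adjoint equation reads

$$\dot\lambda_s=0,\qquad\dot\lambda_z=0,\qquad\dot\lambda_x=-\lambda_z\cdot B,\qquad\dot\lambda_y=-\lambda_x.$$

The condition $\lambda_y\equiv0$ forces $\lambda_x=0$ and $\lambda_z=0$. Thus the adjoint covector is unique up to a factor, and $\hat\lambda=ds$ is normal. Lemma 3.1 shows that the switching function is positive on $[0,\hat\tau)$ and vanishes at $\hat\tau$ to order exactly four.

The second variation on the singular arc is $\int(x^2+z^\top Kz)\,ds$, with $x''=u$ and $z'=Bx$. It has no term in $y^2$, so the generalized Legendre condition holds with equality. Two Goh transformations make $x$ the control. The positivity of the coefficient of $x^2$ is the strengthened Kelley condition. We call the resulting form the *extended second variation*. It is the form $J(m,0)$ of Section 2.5.

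### 2.3. Calibrations

**Definition 2.** *A* calibration *is a function $S(t,\xi)$, defined near the graph of $\hat\xi$, which is constant along $\hat\xi$ and nonincreasing along every trajectory of the control system in its domain, whatever the end-points. It has* at most $k$ pieces *if for each $t$ there are quadratic forms $G_1,\dots,G_k$ such that*

$$\min_j\big|S(t,\hat\xi(t)+h)-S(t,\hat\xi(t))-\langle\hat\lambda(t),h\rangle-G_j(h)\big|=o(|h|^2).$$

The Hamiltonian approach produces a calibration with one piece. It provides a Lagrangian manifold $\Lambda$ and a Hamiltonian $H_t$ with a $C^1$ flow $\mathcal H_t$, such that each $\pi\mathcal H_t|_\Lambda$ is a diffeomorphism, where $\pi$ is the projection on the state space. Along this flow $H_t\ge H^{\max}$, with equality on $\hat\lambda$. A primitive of the exact form in Section 5 of Poggiolini and Stefani (2008) then gives a function $S$ with

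$$d_\xi S=\mathcal H_t\circ(\pi\mathcal H_t|_\Lambda)^{-1},\qquad \partial_tS=-H_t(d_\xi S).$$

This is a calibration, and $S(t,\cdot)$ is $C^2$. If $d_\xi S(t,\cdot)$ is only a continuous selection of $k$ maps of class $C^1$, integration along rays shows that $S$ has at most $k$ pieces.

Conversely, call a calibration *regular* if it has the form $W(\xi)-t$, where $W$ is $C^2$ with Lipschitz second derivatives and $dW(\hat\xi(t))=\hat\lambda(t)$. Given one, set

$$H_t(\lambda,\xi)=1+\langle\lambda-dW(\xi),\ (f_0+\hat u(t)f_1)(\xi)\rangle.$$

Its flow preserves the graph of $dW$, where $H_t=1\ge H^{\max}$. On that graph the flow is $C^1$ in the initial point and projects to the reference flow. So the Hamiltonian approach succeeds whenever a regular calibration exists.

### 2.4. Main results

**Theorem 1.** *In (2) take $N=1$, $B=1$, $C=\kappa>0$, $K=-1$, and put $c=3/\sqrt{9+4\kappa^2}$.*

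1. *A regular calibration exists if $\ell<\pi c$. No calibration with one piece exists if $\ell>\pi c$.*
2. *$\hat\xi$ is a strict strong local minimizer if $\ell<\pi(1+c)/2$. It is not a strong local minimizer if $\ell>\pi(1+c)/2$.*
3. *If $\ell<\pi$, the extended second variation is coercive and $\hat\xi$ is a strict Pontryagin minimizer. If $\ell>\pi$, then $\hat\xi$ is not a Pontryagin minimizer.*

For $\kappa=2$ the thresholds are $3\pi/5$, $4\pi/5$ and $\pi$. As $\kappa\to\infty$, the fraction of the strongly optimal range reached by the method tends to zero. We make no claim at the threshold values.

**Theorem 2.** *For every $k\ge1$ there is a system (2) in $\mathbb R^5$ whose reference trajectory is a strict strong local minimizer, has a coercive extended second variation, and admits no calibration with at most $k$ pieces.*

**Theorem 3.** *Given a graph on $N$ vertices and an integer $2\le k\le N$, one can compute in polynomial time a system (2) in $\mathbb R^{N+3}$, with rational coefficients and end-points, which has the following properties.*

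1. *The extended second variation is coercive and $\hat\xi$ is a strict Pontryagin minimizer.*
2. *If the graph has no stable set of size $k$, then $\hat\xi$ is a strict strong local minimizer. Otherwise $\hat\xi$ is not a strong local minimizer.*

*Hence deciding strong local optimality is co-NP-hard among the problems satisfying 1.*

### 2.5. The accessory problem

For $m,\mu\in L^2$ and an interval $I\subset[0,\ell]$, let

$$J_I=\int_I\big(m^2+\tfrac94\mu^2+\zeta^\top K\zeta\big)\,ds,\qquad \zeta'=Bm+C\mu. \tag{4}$$

Write $J(m,\mu)$ when $I=[0,\ell]$ and $\zeta(0)=0$. Define

$$\mathcal E=\{(m,\mu):\zeta(\ell)=0\},\qquad \mathcal E_+=\mathcal E\cap\{\mu\ge0\},\qquad \mathcal E_0=\mathcal E\cap\{\mu=0\}.$$

We use the norm given by $\|(m,\mu)\|^2=\int(m^2+\frac94\mu^2)\,ds$. The remaining term of $J$ is weakly sequentially continuous. So on each of the three cones $J$ is coercive exactly when it is *positive*, that is, positive at every nonzero element.

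Theorems 1–3 rest on the following criterion.

**Theorem 4.** *For the systems of Section 2.1 the following hold.*

1. *If $J$ is positive on $\mathcal E_0$, then $\hat\xi$ is a strict Pontryagin minimizer. If $J$ takes a negative value there, $\hat\xi$ is not a Pontryagin minimizer.*
2. *The same is true with $\mathcal E_+$ and strong local minimizers.*
3. *If $J$ is positive on $\mathcal E$, there is a regular calibration. If $J$ takes a negative value there, no calibration with one piece exists.*

## 3. The bang arc

Put $\Delta q=q-\hat q(s)$ and $e=\Delta x^2+(y^2-\hat y^2)^2$. On the singular arc $e=x^2+y^4$. On the bang arc $\hat y=s$, $\hat x=s^2/2$, and

$$|\Delta z'|\le R\sqrt{2e}. \tag{5}$$

**Lemma 3.1.** *If the absolute constant $\delta_0$ is small enough, there is a smooth function $V_0(s,q)$, $s\in[-2\delta,0]$, with the following properties.*

1. *$V_0$ is affine in $q$ and divisible by $s^3$.*
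2. *Where $Q<1$,*
$$L+V_0'\ge\tfrac12e+\tfrac14s^4(1-u)-2R|\Delta z|^2, \tag{6}$$
*and both sides vanish along the reference trajectory.*
3. *On the bang arc $\hat\lambda=d(s-V_0)$, and the switching function lies between two positive multiples of $s^4$.*
4. *Every trajectory starting at $\xi_0$ and staying in $\{Q<1\}$ satisfies*
$$\int_{-\delta}^0(L-\hat L)\,ds\ge\tfrac14E_b,\qquad E_b:=\int_{-\delta}^0\big(e+s^4(1-u)\big)\,ds. \tag{7}$$

*Proof.* All constants in this proof are absolute. We have $\hat z=O(R|s|^3)$ and $R^3s^2=O(\delta_0^2)$, so $\hat Q=(\frac56+O(\delta_0^2))s^4$. By the convexity of $Q\mapsto Q/(1-Q)$,

$$L\ge\hat L+\omega(Q-\hat Q),\qquad \omega:=(1-\hat Q)^{-2}=1+O(s^4),\qquad 1\le\omega\le2.$$

Define $p=(p_z,p_x,p_y)$ by $p(0)=0$ and

$$p_z'=-2\omega K\hat z,\qquad p_x'=-\omega s^2-p_z\cdot B,\qquad p_y'=-\tfrac73\omega s^3-p_x-2s\,p_z\cdot C.$$

Then $p_z=O(R^2s^4)$, so $p_z\cdot B$ and $p_z\cdot C$ are $O(\delta_0^2s^2)$. Consequently

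$$p_x=-\tfrac13s^3(1+O(\delta_0)),\qquad p_y=-\tfrac12s^4(1+O(\delta_0)).$$

Set $V_0=p\cdot\Delta q-\int_0^s\hat L$. Claim 1 is clear.

In $L+V_0'$ the terms linear in $\Delta q$ cancel. Since

$$y^4-s^4-4s^3\Delta y=(y^2-s^2)^2+2s^2\Delta y^2,$$

we obtain

$$L+V_0'\ge\omega\Big(\Delta x^2+\tfrac7{12}(y^2-s^2)^2+\Delta z^\top K\Delta z\Big)+\Big(\tfrac76\omega s^2+p_z\cdot C\Big)\Delta y^2-p_y(1-u).$$

This proves claim 2.

For $u=1$, the function $L+V_0'$ vanishes together with its differential on the reference arc. The derivative of $s-V_0$ along $f_0+f_1$ is $1-(L+V_0')/(1+L)$. It therefore has value $1$ and zero differential on that arc. Thus $d(s-V_0)$ solves the adjoint equation, and it equals $ds$ at $s=0$. The switching function is $-(1-\hat Q)p_y$, which gives claim 3.

Finally, (5) and $\Delta z(-\delta)=0$ imply

$$2R\int_{-\delta}^0|\Delta z|^2\le4R^3\delta^2\int_{-\delta}^0e\le\tfrac14\int_{-\delta}^0e.$$

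Integrating (6) gives (7). ∎

## 4. Oscillations and the accessory problem

### 4.1. The cost of oscillations

For differentiable functions $a,r$ along a trajectory, set

$$D=(x-a)^2+\tfrac7{12}y^4-\tfrac32ry^2+\tfrac14r^2,\qquad U=(x-a)\big(ry-\tfrac13y^3\big).$$

Using $x'=y$ and $y'=u$, we find

$$D+U'=\Big(x-a+\tfrac u2(r-y^2)\Big)^2+\frac{1-u^2}4(r-y^2)^2+(x-a)r'y-a'\big(ry-\tfrac13y^3\big). \tag{8}$$

The first two terms on the right are nonnegative because $|u|\le1$.

**Lemma 4.1.** *Consider a sequence of trajectories on $[0,\ell]$ and positive numbers $\eta\to0$. Suppose that $y\to0$ uniformly, that $\int_0^\ell e\le\eta^4$, and that $x/\eta^2\rightharpoonup m$ and $y^2/\eta^2\rightharpoonup\mu$ in $L^2$. Then*

$$\liminf\ \eta^{-4}\int_0^\ell P\,ds\ge\int_0^\ell\big(m^2+\tfrac94\mu^2\big)\,ds.$$

*If also $\int_0^\ell|u|\,ds\to0$, then $\mu=0$.*

*Proof.* Take $a_0,r_0,\chi\in C_c^\infty(0,\ell)$, with $0\le\chi\le1$ and $\chi=1$ near the supports of $a_0$ and $r_0$. In (8) put $a=\eta^2a_0$ and $r=\eta^2r_0$, multiply by $\chi$ and integrate.

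By Hölder's inequality the last two terms contribute $O(\eta^5)$. Also

$$\Big|\int\chi U'\Big|=\tfrac13\Big|\int\chi'xy^3\Big|=O(\|y\|_\infty\eta^4)=o(\eta^4).$$

Since $P\ge\chi P$, it follows that

$$\liminf\ \eta^{-4}\int P\ge\int\big(2a_0m-a_0^2+\tfrac32r_0\mu-\tfrac14r_0^2\big).$$

Let $a_0\to m$ and $r_0\to3\mu$ in $L^2$ to obtain the first claim.

For any test function $\varphi$,

$$\int\varphi y^2=-\int\varphi'xy-\int\varphi xu=O(\eta^3)+O(\eta^2\|u\|_{L^2}).$$

Since $|u|\le1$, this proves the second claim. ∎

The next lemma shows that the constant $9/4$ is attained.

**Lemma 4.2.** *Let $0\le s_0<\dots<s_d\le\ell$. Let $m$ and $\mu\ge0$ be constant on each $I_i=(s_{i-1},s_i)$, and let $\zeta$ be any solution of the equation in (4). For small $\varepsilon>0$ there is a trajectory on $[s_0,s_d]$ such that:*

1. *$z(s_0)=\varepsilon^2\zeta(s_0)$, and $x=y=0$ within distance $\varepsilon$ of each $s_i$;*
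2. *$|x|+y^2=O(\varepsilon^2)$ and $z=\varepsilon^2\zeta+o(\varepsilon^2)$, uniformly;*
3. *$\int_{I_i}L\,ds=\varepsilon^4J_{I_i}+o(\varepsilon^4)$ for each $i$.*

*When the values of $m$ range over a bounded set, the trajectory depends continuously on them and the estimates are uniform. If $\mu=0$, then $\int|u|=O(\varepsilon)$.*

*Proof.* Define $X(\theta)=\theta-\theta^2/2$ on $[0,2]$ and extend it by $X(\theta+2)=-X(\theta)$. Then $X$ is $C^1$ and $|X''|=1$ almost everywhere. The means of $X$, $X'^2$, $X^2$, $X'^4$ are $0$, $\frac13$, $\frac2{15}$, $\frac15$, respectively.

On $I_i$ put

$$x=\varepsilon^2m+\rho^2X(s/\rho),\qquad\rho=\varepsilon\sqrt{3\mu},$$

omitting the second term if $\mu=0$. Since $\frac2{15}+\frac7{60}=\frac14$, the means of $x$, $y^2$, $P$ are

$$\varepsilon^2m,\qquad\varepsilon^2\mu,\qquad\varepsilon^4\big(m^2+\tfrac94\mu^2\big).$$

Replace $x$ by zero within distance $\varepsilon$ of the ends of $I_i$. Join the pieces by cubic Hermite interpolation on intervals of length $A\varepsilon$. For a large fixed $A$, the cubics satisfy $|x''|\le1$. These changes keep $|x|+y^2=O(\varepsilon^2)$ and affect a set of measure $O(\varepsilon)$.

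All claims follow by averaging in (3), because $L=Q+O(\varepsilon^8)$. ∎

### 4.2. Proof of Theorem 4, parts 1 and 2

*Sufficiency.* Suppose that admissible trajectories, different from $\hat\xi$ and with $T\le\hat T$, converge to $\hat\xi$. In part 1 suppose also that their controls converge in $L^1$. Put

$$\eta^4=E_b+\int_0^\ell e\,ds>0.$$

Since $\int_{-\delta}^0(1-u)=|\Delta y(0)|$, we have $\eta\to0$.

We first show that $z(0)=o(\eta^2)$. Fix $h\in(0,\delta)$. On $[-\delta,-h]$ we have $|\Delta y|\le h^{-4}\eta^4$, so $\Delta z(-h)=O_h(\eta^4)$. By (5),

$$|z(0)|\le O_h(\eta^4)+R\sqrt{2h}\,\eta^2.$$

As $h$ is arbitrary, the assertion follows.

Along a subsequence, $x/\eta^2\rightharpoonup m$ and $y^2/\eta^2\rightharpoonup\mu\ge0$ on $[0,\ell]$. Then $z/\eta^2\to\zeta$ uniformly, with $\zeta(0)=\zeta(\ell)=0$. Thus $(m,\mu)\in\mathcal E_+$. In part 1, Lemma 4.1 gives $(m,\mu)\in\mathcal E_0$.

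By (3) and (7),

$$T-\hat T\ge\tfrac14E_b+\int_0^\ell(P+z^\top Kz)\,ds.$$

Divide by $\eta^4$. If $(m,\mu)\ne0$, the lower limit is at least $J(m,\mu)>0$, by Lemma 4.1. If $(m,\mu)=0$, then $\zeta=0$, and the lower limit is at least $1/4$ because $P\ge e/2$. Both cases contradict $T\le\hat T$.

*Necessity.* Let $J(m,\mu)<0$ with $(m,\mu)\in\mathcal E_+$. The independence of the components of $B$ gives step functions $m_1,\dots,m_N$ such that $\int Bm_i$ is the $i$-th basis vector. Approximating, and correcting the end-point with the $m_i$, we may assume that $m$ and $\mu$ are step functions. This preserves the condition $\mu=0$ when it holds.

Follow the reference bang arc. Then apply Lemma 4.2 to $(m+\sum b_im_i,\mu)$, where $|b|\le1$ and $\zeta(0)=0$. The continuous maps $b\mapsto\varepsilon^{-2}z(\ell)$ converge uniformly to the identity. By Brouwer's theorem they have zeros $b_\varepsilon\to0$. The corresponding trajectories converge to $\hat\xi$ and reach $\xi_f$ at time

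$$\hat T+\varepsilon^4J(m,\mu)+o(\varepsilon^4)<\hat T.$$

If $\mu=0$, their controls also converge in $L^1$. ∎

## 5. The range of the Hamiltonian approach

### 5.1. An obstruction

From now on we restrict the forms $G_j$ of Definition 2 to the $z$-space.

**Lemma 5.1.** *Let $S$ be a calibration with finitely many pieces, and let $m,\mu,\zeta$ be as in Lemma 4.2. One can choose a piece $G^{(i)}$ at each time $\hat\tau+s_i$ so that*

$$J_{I_i}\ge G^{(i)}(\zeta(s_i))-G^{(i-1)}(\zeta(s_{i-1})),\qquad i=1,\dots,d. \tag{9}$$

*Proof.* Normalize $S=0$ along $\hat\xi$. Start the trajectory of Lemma 4.2 at time $\hat\tau+s_0$, and continue it with $u=0$ beyond $s_d$. At time $\hat\tau+s_i$ its coordinates are

$$s=s_i-\varepsilon^4J_{[s_0,s_i]}+o(\varepsilon^4),\qquad z=\varepsilon^2\zeta(s_i)+o(\varepsilon^2),\qquad x=y=0.$$

Along a sequence $\varepsilon\to0$, the index attaining the minimum in Definition 2 is constant for each $i$. Since $\hat\lambda=ds$, the value of $S$ at that time and point is

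$$\varepsilon^4\big(G^{(i)}(\zeta(s_i))-J_{[s_0,s_i]}\big)+o(\varepsilon^4).$$

These values are nonincreasing in $i$, which gives (9). ∎

*Proof of the negative assertion in Theorem 4, part 3.* Suppose that $S$ has one piece. Let $(m,\mu)\in\mathcal E$ be a pair of step functions, with $\mu$ of arbitrary sign.

On each interval of constancy apply Lemma 5.1 to $(m,\mu,\zeta)$ if $\mu\ge0$, and to $(-m,-\mu,-\zeta)$ otherwise. Both sides of (9) are even, so (9) holds for the original triple in either case. There is only one piece at each time, so the sum telescopes to $J(m,\mu)\ge0$.

Step functions are dense in $\mathcal E$, by the correction used in Section 4.2. Hence $J\ge0$ on $\mathcal E$. ∎

### 5.2. Construction of a regular calibration

We now prove the positive assertion in Theorem 4, part 3. It suffices to find a function $V(s,q)$ of the required regularity near the reference trajectory, such that $L+V'\ge0$ for all $|u|\le1$, with equality along the reference, and such that $d(s-V)=\hat\lambda$ there. Indeed, the time derivative of $s-V-t$ is $-(L+V')/(1+L)$.

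*A Riccati equation.* Since $J$ is coercive on $\mathcal E$, the form $J+\varrho|\zeta(\ell)|^2$ is coercive without the final constraint when $\varrho$ is large. This is Theorem 13.2 of Hestenes (1951), used as in Poggiolini and Stefani (2008). By the classical theory of coercive linear-quadratic problems, the equation

$$\Pi'+K=\Pi\big(BB^\top+\tfrac49CC^\top\big)\Pi,\qquad\Pi(\ell)=\varrho I,$$

has a symmetric solution on $[0,\ell]$. Let $M_0$ be strictly larger than its maximal norm. Fix a large number $M$, depending only on $M_0$ and the coefficients, as specified below.

Choose a smooth $\chi\colon[0,\ell]\to[0,1)$ which vanishes near $0$. If $\int(1-\chi)$ is small enough, continuous dependence gives a solution of

$$\Pi'+K=\Pi\big(BB^\top+\tfrac49CC^\top\big)\Pi+M(1-\chi)I \tag{10}$$

on $[0,\ell]$ with $\|\Pi\|<M_0$. Extend $\chi$ and this solution slightly beyond $\ell$, and extend $\Pi$ smoothly to negative $s$.

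*The singular arc.* Put

$$a=-B^\top\Pi z,\qquad r=-\tfrac43C^\top\Pi z,\qquad\nu=(x^2+y^4+|z|^2)^{1/4}.$$

With $D$ and $U$ as in Section 4.1, define

$$V=z^\top\Pi z+\chi U\qquad(s\ge0).$$

Equation (10) gives

$$Q+(z^\top\Pi z)'=D+M(1-\chi)|z|^2.$$

The quantities $a,r,a',r'$ are $O(\nu^2)$. Hence $U=O(\nu^5)$, and $D+U'\ge-O(\nu^5)$ by (8). For $M$ large, $D+M|z|^2\ge\nu^4/2$. Therefore

$$L+V'\ge\chi(D+U')+(1-\chi)(D+M|z|^2)+\chi'U\ge\tfrac12(1-\chi)\nu^4-O(\nu^5).$$

Since $\max\chi<1$, this is nonnegative near the singular arc.

*The bang arc.* Put $V_1=V_0+\Delta z^\top\Pi\Delta z$. By (5),

$$2|\Delta z^\top\Pi\Delta z'|\le\tfrac12e+4R^2\|\Pi\|^2|\Delta z|^2.$$

By (10), $\Pi'(0)\ge(M-R)I$. Require $M>4R^2M_0^2+3R$. Then (6) gives, for some $h>0$,

$$L+V_1'\ge\tfrac14s^4(1-u)\qquad\text{on }[-h,0].$$

Take a smooth $\psi\ge0$, equal to $1$ for $s\le-h$ and to $0$ for $s\ge-h/2$. For a large constant $A$, near the whole bang arc,

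$$L+V_1'\ge\tfrac14s^4(1-u)-A\psi|\Delta q|^2,\qquad(|\Delta q|^2)'\le A|\Delta q|^2+2|\Delta y|(1-u).$$

Define

$$\beta(s)=A\int_s^0e^{A(\theta-s)}\psi(\theta)\,d\theta,\qquad V=V_1-\beta|\Delta q|^2\qquad(s\le0).$$

Since $\beta\ge0$ and $-\beta'=A\beta+A\psi$, we get

$$L+V'\ge\big(\tfrac14s^4-2\beta|\Delta y|\big)(1-u).$$

This is nonnegative near the reference arc, because $\beta=0$ on $[-h/2,0]$.

*The junction.* Near $s=0$, the function $V-z^\top\Pi z$ vanishes for $s\ge0$. For $s\le0$ it is smooth and divisible by $s^3$, since $V_0$ and $\hat z$ are. So $V$ is $C^2$ with Lipschitz second derivatives.

Along the reference trajectory, $V$ agrees to first order with $V_0$ for $s\le0$ and with $0$ for $s\ge0$. Thus $L+V'=0$ and $d(s-V)=\hat\lambda$ there. This completes the proof of Theorem 4. ∎

## 6. The examples

### 6.1. Proof of Theorem 1

Prescribe $\zeta'=m+\kappa\mu$. The minimum of $m^2+\frac94\mu^2$ over $\mu\in\mathbb R$ is $c^2\zeta'^2$, and the minimizing $\mu$ has the sign of $\zeta'$. On each of the three cones, minimizing $J$ for given $\zeta$ therefore yields

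$$\mathcal J(\zeta)=\int_0^\ell\big(c_+^2(\zeta')_+^2+c_-^2(\zeta')_-^2-\zeta^2\big)\,ds,\qquad\zeta(0)=\zeta(\ell)=0.$$

Here $(c_+,c_-)$ equals $(c,c)$ for $\mathcal E$, $(c,1)$ for $\mathcal E_+$, and $(1,1)$ for $\mathcal E_0$.

Let $H=\max|\zeta|$. Pointwise,

$$c_\pm^2\zeta'^2+H^2-\zeta^2\ge2c_\pm|\zeta'|\sqrt{H^2-\zeta^2}.$$

The function $\zeta$ crosses one of the intervals $[0,H]$, $[-H,0]$ in both directions. Hence

$$\mathcal J(\zeta)\ge\Big(\frac\pi2(c_++c_-)-\ell\Big)H^2. \tag{11}$$

If $\zeta=0$, then $J=\|(m,\mu)\|^2$. So $J$ is positive on the cone when $\ell<\frac\pi2(c_++c_-)$.

For larger $\ell$, let $\zeta$ rise to $1$ as $\sin(s/c_+)$, stay equal to $1$, and descend to $0$ as $\sin((\ell-s)/c_-)$. Equality holds in (11), so $J$ takes a negative value. Theorem 4 gives all three claims. ∎

### 6.2. Proof of Theorem 2

Choose distinct unit vectors $v_1,\dots,v_k$ in the open first quadrant of $\mathbb R^2$, and put

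$$F(w)=\sum_j(v_j\cdot w)_+^2.$$

For each $i=0,\dots,k$ there is an open sector on which exactly $i$ terms are nonzero. On these sectors $F$ agrees with $k+1$ quadratic forms. They are distinct, since their traces are $0,\dots,k$.

Fix $\sigma>0$ and define the symmetric matrix $K_*$ by

$$w^\top K_*w=(\sigma^4-2)|w|^2+\sigma^2\big(F(w)+F(-w)\big).$$

Let $\ell=2k+5$, $s_*=k+3$ and $I_i=(i-1,i)$. We begin with step coefficients, equal to zero except as follows:

- $C^0=\frac32\sigma v_j$ on $I_j$ and on $I_{k+3+j}$, for $1\le j\le k$;
- $B^0$ runs through the two basis vectors on $I_{k+1},I_{k+2}$, and again on $I_{2k+4},I_{2k+5}$;
- $K^0=K_*$ on $I_{k+3}$.

On either side of $s_*$, the least squared norm of a pair with $\mu\ge0$ which displaces $\zeta$ by $w$ is

$$\Psi(w)=\min_{b\in\mathbb R_+^k}\Big(\big|w-\sigma\textstyle\sum_jb_jv_j\big|^2+|b|^2\Big).$$

It is attained by controls constant on each $I_i$. Expanding the square, and choosing $b_j=\sigma(v_j\cdot w)_+$ for the upper bound, we find

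$$0\le\Psi(w)-|w|^2+\sigma^2F(w)\le k^2\sigma^4|w|^2. \tag{12}$$

For an element of $\mathcal E_+$ with $\zeta(s_*)=w$, it follows that

$$J\ge\Psi(w)+w^\top K_*w+\Psi(-w)\ge\sigma^4|w|^2.$$

If $w=0$, then $J=\|(m,\mu)\|^2$. So $J$ is positive on $\mathcal E_+$ for the step coefficients.

Now approximate these coefficients in $L^2$ by polynomials $B,C,K$. For close approximations the components of $B$ remain independent, and positivity on $\mathcal E_+$ persists. Otherwise there would be unit vectors with $J\le0$ for a sequence of approximations. A weak limit would lie in the limiting cone and satisfy $1+\int\zeta^\top K^0\zeta\le0$. It would thus be nonzero and have $J\le0$, a contradiction.

By Theorem 4, $\hat\xi$ is a strict strong local minimizer. Its extended second variation is coercive because $\mathcal E_0\subset\mathcal E_+$.

For each unit vector $w$, use the controls attaining $\Psi(w)$ before $s_*$ and $\Psi(-w)$ after $s_*$. Correct $m$ on the four intervals supporting $B^0$, so that $\zeta(s_*)=w$ and $\zeta(\ell)=0$ for the polynomial coefficients. We choose the approximation so close that $J_{[0,s_*]}$ and $J_{[s_*,\ell]}$ change by at most $\sigma^4$, uniformly in $w$.

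Suppose there is a calibration with at most $k$ pieces, and let $G_1,\dots,G_k$ be its pieces at time $\hat\tau+s_*$. Summing (9) on each side of $s_*$ gives an index $j$ with

$$-J_{[s_*,\ell]}\le G_j(w)\le J_{[0,s_*]}.$$

Put $\tilde G_j=\sigma^{-2}(G_j+|\cdot|^2)$. By (12) and the definition of $K_*$,

$$\min_j|\tilde G_j(w)-F(-w)|\le(k^2+2)\sigma^2\qquad\text{for all }|w|=1. \tag{13}$$

Suppose this happens for a sequence $\sigma\to0$. Pass to a subsequence along which each $\tilde G_j$ either converges, or tends to infinity in norm while its normalization converges to a nonzero form. These nonzero forms have finitely many zeros on the unit circle. At every other $w$, (13) shows that $F(-w)$ equals the value of one of the finite limits.

Two quadratic forms on $\mathbb R^2$ which agree in infinitely many directions are equal. Hence all $k+1$ forms of $F$ identified above occur among at most $k$ limits. This is impossible, so every sufficiently small $\sigma$ gives the required system. ∎

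### 6.3. Proof of Theorem 3

Let $A_G$ be the adjacency matrix of the graph and $\alpha$ its stability number. The theorem of Motzkin and Straus (1965) states that the minimum of $w^\top(I+A_G)w$ on the standard simplex is $1/\alpha$. Set

$$A=\big(k-\tfrac12\big)(I+A_G)-\mathbf 1\mathbf 1^\top.$$

If $\alpha<k$, then $w^\top Aw\ge|w|^2/(2N)$ for all $w\ge0$. If $\alpha\ge k$, the indicator vector $w$ of a stable set of size $k$ satisfies $w^\top Aw=-|w|^2/2$.

Let $\ell=2N+1$, let $I_i=(i-1,i)$, and let $\mathbf e_i$ be the basis vectors of $\mathbb R^N$. Define step coefficients, zero elsewhere, by

$$C^0=\tfrac32\mathbf e_i\ \text{ on }I_i,\qquad K^0=A-2I\ \text{ on }I_{N+1},\qquad B^0=\mathbf e_i\ \text{ on }I_{N+1+i},$$

for $1\le i\le N$. Write $w_i=\frac32\int_{I_i}\mu$ and $v_i=\int_{I_{N+1+i}}m$. For these coefficients,

$$J^0=\|(m,\mu)\|^2+w^\top(A-2I)w,\qquad\zeta^0(\ell)=w+v,\qquad|w|^2+|v|^2\le\|(m,\mu)\|^2.$$

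Let $B,C,K$ be polynomials within $\varepsilon=\varepsilon_0N^{-3}$ of these coefficients in $L^2(0,\ell)$, where $\varepsilon_0$ is a small absolute constant. The constants below are absolute.

For $\|(m,\mu)\|\le2$, the Cauchy–Schwarz inequality gives $\zeta^0=O(1)$ and $\zeta-\zeta^0=O(\varepsilon)$, uniformly in $s$. Since $\|A\|=O(N^2)$,

$$J-J^0=O(N^2\varepsilon). \tag{14}$$

Next take $m$ constant on each $I_{N+1+i}$ and zero elsewhere. The resulting map $v\mapsto\int Bm$ is within $\varepsilon$ of the identity. In particular the components of $B$ are independent.

*The cone $\mathcal E_0$.* For a unit vector we have $w=0$, so $J\ge1-O(N^2\varepsilon)\ge\frac12$.

*The cone $\mathcal E_+$, when $\alpha<k$.* For a unit vector, $w\ge0$ and $|w+v|=O(\varepsilon)$. Thus $2|w|^2\le1+O(\varepsilon)$, and

$$J\ge1-\Big(2-\frac1{2N}\Big)|w|^2-O(N^2\varepsilon)\ge\frac1{4N}-O(N^2\varepsilon)>0.$$

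*The cone $\mathcal E_+$, when $\alpha\ge k$.* Scale the indicator vector of a stable set of size $k$ to a vector $w\ge0$ with $|w|^2=\frac12$. Take $\mu=\frac23w_i$ on $I_i$ and $m=-w_i$ on $I_{N+1+i}$, both zero elsewhere. Then $J^0=-\frac14$ and $\zeta(\ell)=O(\varepsilon)$. A correction of $m$ of norm $O(\varepsilon)$ makes $\zeta(\ell)=0$. By (14), the corrected pair has $J<0$.

Theorem 4 now gives properties 1 and 2.

It remains to bound the size of the construction. Each entry of $B^0,C^0,K^0$ is a rational multiple, of size $O(N)$, of the indicator function of an interval. By Chebyshev's inequality, the Bernstein polynomial of degree $d$ on $[0,\ell]$ approximates such an indicator with error at most $\min\{1,\ell^2/(4dh^2)\}$ at distance $h$ from the ends of the interval. Its squared $L^2$ error is therefore $O(\ell/\sqrt d)$.

A degree polynomial in $N$ thus suffices, and the coefficients are rationals of polynomial bit length. Let $R$ be one plus the sum of their absolute values, and take $\delta=\delta_0R^{-2}$ with $\delta_0$ rational. By (3), $\hat q$ is polynomial in $s$ on the bang arc. Hence $\xi_0$ is rational and computable in polynomial time.

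The existence of a stable set of given size is NP-complete (Karp, 1972), and the theorem follows. ∎

## References

AGRACHEV, A.A. and MOTTA, M. (2026) Second order optimality conditions for piecewise regular extremals in optimal control. arXiv:2607.10434.

AGRACHEV, A.A. and SACHKOV, Y.L. (2004) *Control Theory from the Geometric Viewpoint*. Springer.

AGRACHEV, A.A., STEFANI, G. and ZEZZA, P. (2002) Strong optimality for a bang–bang trajectory. *SIAM J. Control Optim.* **41**, 991–1014.

ARONNA, M.S., BONNANS, J.F., DMITRUK, A.V. and LOTITO, P.A. (2012) Quadratic order conditions for bang-singular extremals. *Numer. Algebra Control Optim.* **2**, 511–546.

BEAUCHARD, K. and MARBACH, F. (2024) A unified approach of obstructions to small-time local controllability for scalar-input systems. arXiv:2205.14114.

DMITRUK, A.V. (1983) Quadratic conditions for a Pontryagin minimum in an optimal control problem, linear in the control, with a constraint on the control. *Soviet Math. Dokl.* **28**, 2.

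HESTENES, M.R. (1951) Applications of the theory of quadratic forms in Hilbert space to the calculus of variations. *Pacific J. Math.* **1**, 525–581.

KARP, R.M. (1972) Reducibility among combinatorial problems. In: *Complexity of Computer Computations*. Plenum, 85–103.

KAWSKI, M. (1990) High-order small-time local controllability. In: H.J. Sussmann, ed., *Nonlinear Controllability and Optimal Control*. Dekker, 431–467.

KELLEY, H.J., KOPP, R.E. and MOYER, H.G. (1967) Singular extremals. In: G. Leitmann, ed., *Topics in Optimization*. Academic Press, 63–101.

LEWIS, R.M. (1980) Definitions of order and junction conditions in singular optimal control problems. *SIAM J. Control Optim.* **18**, 21–32.

MOTZKIN, T.S. and STRAUS, E.G. (1965) Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.* **17**, 533–540.

MURTY, K.G. and KABADI, S.N. (1987) Some NP-complete problems in quadratic and nonlinear programming. *Math. Programming* **39**, 117–129.

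POGGIOLINI, L. and STEFANI, G. (2008) Sufficient optimality conditions for a bang–singular extremal in the minimum time problem. *Control and Cybernetics* **37**, 2.

POGGIOLINI, L. and STEFANI, G. (2011) Bang-singular-bang extremals: sufficient optimality conditions. *J. Dyn. Control Syst.* **17**, 469–514.
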